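# A Short Proof of the Expansion Dichotomy for Bidirectional BFS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bläsius and Wilhelm gave a tight deterministic criterion for the balanced bidirectional breadth-first search to run in sublinear time. For fixed expansion parameters, it compares a ratio $\rho$ of the instance with a threshold $\rho^*$. If $\rho$ is at most a constant below $\rho^*$, the search costs $O(m^{1-\varepsilon})$ on graphs with $m$ edges. From the threshold on, the worst case is linear, provided the maximum expansion rate exceeds the minimum one.

We give a short, self-contained proof of this dichotomy. The upper bound follows from three linear inequalities about a single round of the search and comes with an explicit exponent. The lower bound uses a path with leaves attached.

**Keywords:** bidirectional BFS · shortest paths · expansion · distribution-free analysis

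## 1 Introduction

The bidirectional breadth-first search (BFS) finds a shortest path by growing one search from each endpoint until the two touch. Its *balanced* variant always advances the side whose next layer is cheaper to explore. Its worst case is linear, but it is often much faster on real-world networks [5]. Sublinear bounds are known for several random graph models with independent edges [5] and for hyperbolic random graphs [2].

Bläsius and Wilhelm [3,4] explained the speedup by properties that can be checked on a single instance. Call the first steps of a search *cheap* as long as their total cost is at most $m^\alpha$. Call them *expanding* as long as the cost grows by a factor of at least $b$ per step. Let $S_1$ and $T_1$ be the numbers of expanding steps from the start and from the destination. Let $S_2$ and $T_2$ be the gaps between these expanding parts and the cheap part of the opposite search. If the cost never grows by more than a factor $b^+$ per step, their main theorem [3, Theorem 3] identifies

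$$
\rho:=\frac{\max\{S_2,T_2\}}{\min\{S_1,T_1\}}\;<\;\rho^*:=\frac{1-\alpha}{1-\alpha+\alpha\log_b b^+}
$$

as the tight condition for a polynomially sublinear guarantee.

Their proof of the upper bound compares the balanced search with searches that meet at a prescribed layer. The right layer depends on how far the two expanding parts overlap. They first treat an overlap of logarithmic size and then one of large relative size, each in its own theorem. A technical lemma and further case distinctions handle the remaining instances, partly by invoking the second theorem with a new value of $\alpha$. This paper shows that no meeting layer has to be chosen.

**Intuition.** Write $L=\log_b(2m)$ and $\lambda=\log_b b^+$, and suppose that some round of the search costs nearly $m$. As the search took the cheaper option, both directions cost nearly $m$ at this moment, so neither has room to expand further.

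The backward search has climbed from cost at most $m^\alpha$ to nearly $m$, which takes $u\gtrsim(1-\alpha)L/\lambda$ steps. These steps lie beyond the expanding part of the forward search, so $S_2\gtrsim u$. Only about $\alpha L$ steps can be both cheap and expanding, so $T_1\lesssim\alpha L+u$. Hence $\rho\gtrsim u/(\alpha L+u)\gtrsim\rho^*$. Our proof is this computation, with one more variable that quantifies "nearly".

**Contribution.** We prove both sides of the dichotomy (Theorem 3) without using any earlier result. As in [3], the parameters are constants, and the linear bound is a worst-case statement for $b^+>b$.

The main simplification is in the upper bound. Our Lemmas 1 and 2 replace Lemmas 1–6 and Theorems 1–2 of [3]. They do not refer to the overlap, and they give an explicit bound for each instance. The two overlap theorems are no longer needed, but each follows from Lemma 1 in a few lines.

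For the lower bound, we show that a path with leaves attached realizes every non-decreasing cost sequence that starts with an increase. The construction then amounts to writing down a sequence of integers. This also takes care of non-integral expansion rates and of all values $\rho\ge\rho^*$, including those above $1$.

**Related work.** The parameters, the threshold and the three theorems are due to Bläsius and Wilhelm. The elementary growth estimates behind (2) and Lemma 1 also occur in their proofs. So does the idea of a hard instance that expands first at rate $b$ and then at rate $b^+$. Bounding a step of the balanced search by the step it declined is the idea behind the comparison theorem of Bläsius et al. [2, Theorem 3.2]. What is new in our upper bound is that the growth estimates are applied at the position of the balanced search itself.

All numbering and comparisons refer to the extended version of [3], which contains the only proof of the dichotomy that we have seen. We were not able to consult the full texts of the journal version [4] and of Wilhelm's thesis [7].

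In other settings, Alon et al. [1] prove sublinear bounds for bidirectional BFS on expander graphs. Cerf et al. [6] analyze finer balancing rules on scale-free random graphs.

## 2 Preliminaries

An *instance* is a simple, connected, undirected graph with $m$ edges, together with two vertices $s,t$ at distance $d\ge1$. For $1\le i\le d$, *forward step* $i$ scans the edges of all vertices at distance $i-1$ from $s$. Its cost $f_i$ is the sum of their degrees. *Backward step* $j$ and its cost $g_j$ are defined in the same way from $t$. Every step costs at least $1$, and the costs in each direction sum to at most $2m$.

The balanced search starts at position $(i,j)=(1,1)$ and runs for $d$ *rounds*. In each round it executes the cheaper of forward step $i$ and backward step $j$, breaking ties arbitrarily, and increments the corresponding index. Thus a round of cost $M$ at position $(i,j)$ satisfies

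$$
f_i\ge M,\qquad g_j\ge M,\qquad i+j\le d+1. \tag{1}
$$

We write $c_{\mathrm{bi}}(s,t)$ for the total cost of all rounds. Note that $c_{\mathrm{bi}}(s,t)\le4m$.

## 3 Performance Guarantees from a Single Round

Section 3.1 defines the parameters and relates them to the cost of one round. Section 3.2 recovers the two overlap theorems and can be skipped. Section 3.3 proves the dichotomy.

### 3.1 Expansion Parameters and Basic Properties

Fix $0\le\alpha<1$ and $b>1$, and put $L=\log_b(2m)$.

- $S_0$ is the largest $i\le d$ with $f_1+\dots+f_i\le m^\alpha$. Forward steps $1,\dots,S_0$ are *cheap*.
- $S_1$ is the largest $i\le d$ such that $f_{k+1}\ge bf_k$ for all $1\le k<i$.
- $T_0$, $T_1$ and the cheap backward steps are defined likewise from the costs $g_j$.

As in [3], statements that involve $S_0$ and $T_0$ assume that they exist, i.e., that $f_1,g_1\le m^\alpha$. We set

$$
S_2=d-T_0-S_1,\qquad T_2=d-S_0-T_1,\qquad \rho=\frac{\max\{S_2,T_2\}}{\min\{S_1,T_1\}}.
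$$

These are the quantities of [3], where backward steps are numbered in reverse. In the notation used there, $\mathrm{cheap}_s=S_0$, $\mathrm{expan}_s=S_1$, $\mathrm{cheap}_t=d+1-T_0$ and $\mathrm{expan}_t=d+1-T_1$.

The *highest expansion* of an instance is the largest of the ratios $f_{i+1}/f_i$ and $g_{i+1}/g_i$ for $1\le i<d$. Throughout, $b^+>1$ is an upper bound on it, and

$$
\lambda=\log_b b^+,\qquad \rho^*=\frac{1-\alpha}{1-\alpha+\alpha\lambda}\le1.
$$

Asymptotic notation treats $\alpha,b,b^+$ and the parameters $c,r$ below as constants.

For $j\le T_1$ we have $g_j\ge b^{j-1}$, and likewise in the forward direction. Every step costs at most $b^L$, and every cheap step costs at most $b^{\alpha L}$. Therefore

$$
S_1,T_1\le L+1\qquad\text{and}\qquad\min\{T_0,T_1\}\le\alpha L+1. \tag{2}
$$

The following lemma says that in an expensive round both searches have little expansion left and are far beyond their cheap steps.

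**Lemma 1.** *Consider a round at position $(i,j)$ and write its cost as $M=b^{L-x}$, where $x\ge0$.*

*(a) We have $S_1\le i+x$ and $T_1\le j+x$.*

*(b) If $M>m^\alpha$, then $i-S_0$ and $j-T_0$ are both positive and at least $((1-\alpha)L-x)/\lambda$.*

*Proof.* By symmetry it suffices to consider the backward search. By (1), $g_j\ge b^{L-x}$.

Part (a) is trivial if $T_1\le j$. Otherwise it follows from
$$b^L\ge g_{T_1}\ge b^{T_1-j}g_j\ge b^{T_1-j+L-x}.$$

In part (b), step $j$ is not cheap, so $j>T_0$. The claim follows from
$$b^{L-x}\le g_j\le(b^+)^{j-T_0}g_{T_0}\le b^{\lambda(j-T_0)+\alpha L}.\qquad\square$$

**Overview of the results.** Each upper bound below inserts Lemma 1 into its hypothesis and solves for $x$. This bounds the cost of one round, and it remains to count rounds. Theorems 1 and 2 do this for hypotheses on the overlap, and Lemma 2 does it for the hypothesis on $\rho$. Lemmas 3 and 4 provide the instances with linear cost. Theorem 3 combines Lemmas 2 and 4.

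### 3.2 Large Expansion Overlap

The *expansion overlap* has size $\omega=S_1+T_1-d$. By (1) and Lemma 1(a), every round satisfies $\omega\le2x+1$. If $\omega\ge1$, then (2) shows that there are only $d\le2L+1$ rounds.

**Theorem 1** (cf. [3, Theorem 1])**.** *If $\omega\ge\max\{1,c\log_b m\}$ for some $c>0$, then $c_{\mathrm{bi}}(s,t)\le2\sqrt b\,(2L+1)\,m^{1-c/2}$.*

*Proof.* Each round costs $2m\,b^{-x}\le2m\,b^{(1-\omega)/2}\le2\sqrt b\,m^{1-c/2}$. $\square$

**Theorem 2** (cf. [3, Theorem 2])**.** *If $\omega\ge\max\{1,c(d-S_0-T_0)\}$ for some $c>0$, then $c_{\mathrm{bi}}(s,t)\in O(m^{1-\delta}\log m)$ for $\delta=c(1-\alpha)/(\lambda+c)$.*

*Proof.* For a round of cost above $m^\alpha$, Lemma 1(b) and (1) give
$$
\frac{2((1-\alpha)L-x)}{\lambda}\le d+1-S_0-T_0\le\frac{2x+1}{c}+1,
$$
so $x\ge\delta L-(1+c)/2$. All other rounds cost at most $m^\alpha\le m^{1-\delta}$. $\square$

### 3.3 Arbitrary Expansion Overlap

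We begin with the sublinear side of the dichotomy.

**Lemma 2.** *Let $0\le\alpha<1$, let $b,b^+>1$, and let $0\le r<\rho^*$. Every instance with highest expansion at most $b^+$ and $\rho\le r$ satisfies*

$$
c_{\mathrm{bi}}(s,t)\le2m^\alpha+4b(L+1)(2m)^{1-\varepsilon},\qquad\text{where}\quad
\varepsilon=\frac{(1-r)(1-\alpha)-r\alpha\lambda}{1-r+\lambda(1+r)}>0.
$$

*Proof.* The numerator of $\varepsilon$ equals $(1-\alpha)(1-r/\rho^*)$, and $r<1$. Hence $0<\varepsilon\le1-\alpha$.

We claim that every round costs at most $b(2m)^{1-\varepsilon}$. This is clear for rounds of cost at most $m^\alpha$. So consider a round of cost $b^{L-x}>m^\alpha$ at position $(i,j)$, and put $u=j-T_0>0$. Then

$$
\begin{aligned}
\lambda u&\ge(1-\alpha)L-(x+1),\\
S_2&\ge(i+j-1)-T_0-(i+x)=u-(x+1),\\
T_1&\le\min\{T_0,T_1\}+u+x\le\alpha L+u+(x+1).
\end{aligned}
$$

The first line follows from Lemma 1(b). The second uses (1) and Lemma 1(a). The third uses $T_1\le T_0+u+x$ from Lemma 1(a), together with $u+x\ge0$ and (2).

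Since $\rho\le r$, we have $S_2\le rT_1$. The last two lines therefore give
$$
(1-r)u\le r\alpha L+(1+r)(x+1).
$$
Multiplying by $\lambda$ and inserting the first line yields $x+1\ge\varepsilon L$, which is the claim.

The cheap steps of both directions together cost at most $2m^\alpha$. By (2), the number of other steps is
$$
(d-T_0)+(d-S_0)=S_1+S_2+T_1+T_2\le(1+r)(S_1+T_1)\le4(L+1).
$$
Those that are executed cost at most $b(2m)^{1-\varepsilon}$ each. $\square$

The cheap steps are counted separately because the hypothesis does not make $d$ logarithmic. For example, two vertices at distance $\lfloor m^\alpha/4\rfloor$ on a long cycle have $\rho=-1$.

For the linear side, we first turn cost sequences into graphs.

**Lemma 3.** *Let $h\ge3$ and let $1\le y_1<y_2\le y_3\le\dots\le y_h$ be integers. There is a tree on $y_1+\dots+y_h$ vertices, with vertices $s,t$ at distance $2h-2$, whose forward costs and backward costs are both*
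$$
y_1,\dots,y_{h-1},y_h,y_h,y_{h-1},\dots,y_3.
$$

*Proof.* Put $z_1=y_1-1$ and $z_i=y_i-z_{i-1}-2$ for $2\le i\le h$. These numbers are non-negative, since $z_2=y_2-y_1-1$ and $z_i=z_{i-2}+y_i-y_{i-1}$ for $i\ge3$. Extend them symmetrically by $z_{2h-i}=z_i$.

Take a path $s=v_1,\dots,v_{2h-1}=t$ and attach $z_i$ leaves to each $v_i$. This tree has $2h-1+2(z_1+\dots+z_{h-1})+z_h=y_1+\dots+y_h$ vertices, and $f_1=y_1$. For $2\le i\le2h-2$, the vertices at distance $i-1$ from $s$ are $v_i$ and the leaves attached to $v_{i-1}$. So $f_i=z_i+2+z_{i-1}$, which is $y_i$ for $i\le h$ and $y_{2h+1-i}$ for $i>h$. The backward costs are the same by symmetry. $\square$

As in [3, Lemma 7], we let the costs grow first at rate $b$ and then at rate $b^+$. To adjust $\rho$, we repeat a single value. This ends the expanding part at a step of our choice and changes the costs only by constant factors.

**Lemma 4.** *Let $0<\alpha<1$, $b^+>b>1$ and $r\ge\rho^*$. There is an infinite family of instances with $c_{\mathrm{bi}}(s,t)\in\Theta(m)$ in which $\rho$ tends to $r$ from above. Their highest expansion is at most $b^+$ and tends to $b^+$. It equals $b^+$ if $b^+$ is rational.*

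*Proof.* For a large integer $h$, put
$$
k=\lceil(1-\rho^*)h\rceil,\qquad p=\left\lfloor\frac{1+\rho^*}{1+r}\,h-\sqrt h\right\rfloor.
$$
Both lie between $2$ and $h-2$. Fix an integer $y_1\ge1/(b^+-b)$ independent of $h$, with $b^+y_1$ integral if $b^+$ is rational. For $1\le i<h$, define
$$
y_{i+1}=\begin{cases}
y_i&\text{if }i=p,\\
\lceil by_i\rceil&\text{if }1<i<k\text{ and }i\ne p,\\
\lfloor b^+y_i\rfloor&\text{otherwise.}
\end{cases}
$$
The interval $[by_i,b^+y_i]$ has length at least $1$, so $b\le y_{i+1}/y_i\le b^+$ for all $i\ne p$. Lemma 3 thus gives a tree with $S_1=T_1=p$ and highest expansion at most $b^+$. Moreover, $y_h/y_{h-1}\to b^+$, and $y_2/y_1=b^+$ in the rational case.

By geometric growth, $y_1+\dots+y_i\in\Theta(y_i)$, and in particular $m\in\Theta(y_h)$. The search runs for $2h-2$ rounds, so one direction executes its step $h-1$. This step costs $y_{h-1}\ge y_h/b^+$, so $c_{\mathrm{bi}}(s,t)\in\Theta(m)$.

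It remains to compute $\rho$. Rounding changes $y_{i+1}$ by a factor $1\pm O(b^{-i})$, and these errors are summable. The exceptional indices $1$ and $p$ contribute constant factors. Hence $y_k\in\Theta(b^k)$ and $m\in\Theta(b^{k+\lambda(h-k)})$.

The definition of $\rho^*$ is equivalent to $\alpha(1-\rho^*+\lambda\rho^*)=1-\rho^*$. So $m^\alpha\in\Theta(y_k)$, and geometric growth gives $S_0=T_0=k+O(1)$. Therefore
$$
\rho=\frac{2h-2-S_0-p}{p}=\frac{(1+\rho^*)h+O(1)}{p}-1=r+\frac{(1+r)\sqrt h+O(1)}{p}.
$$
As $p\in\Theta(h)$, this tends to $r$ from above. $\square$

The highest expansion of a finite graph is rational, so the limit cannot be avoided for irrational $b^+$. Lemmas 2 and 4 together give the dichotomy.

**Theorem 3** (Bläsius and Wilhelm [3, Theorem 3])**.** *Fix constants $0<\alpha<1$, $b>1$, $b^+>1$ and $r\ge0$, and let $\rho^*=\frac{1-\alpha}{1-\alpha+\alpha\log_b b^+}$.*

1. *If $r<\rho^*$, then all instances with highest expansion at most $b^+$ and $\rho\le r$ satisfy $c_{\mathrm{bi}}(s,t)\in O(m^{1-\varepsilon}\log m)\subseteq O(m^{1-\varepsilon/2})$, with $\varepsilon>0$ as in Lemma 2.*
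2. *If $r\ge\rho^*$ and $b^+>b$, then there is an infinite family of instances in which $\rho\ge\rho^*$, $\rho$ tends to $r$, the highest expansion tends to $b^+$, and $c_{\mathrm{bi}}(s,t)\in\Theta(m)$.*

**Remark.** In [3], $\rho$ is treated as a constant of the family, which our parameter $r$ makes explicit. It would not suffice to require only that $\rho<\rho^*$ for each instance.

To see this, take the tree of Lemma 4 for $r=\rho^*$ and append a path with $\lceil m\,b^{h^{2/3}}\rceil$ edges to a leaf at $v_h$. Such a leaf exists, as $z_h\ge y_h-y_{h-1}$. For large $h$, the first $h$ costs in each direction and the highest expansion stay the same. However, $S_0$ and $T_0$ grow by $\Theta(h^{2/3})$, which outweighs the term $\sqrt h$ and gives $\rho<\rho^*$. The search still costs at least $y_{h-1}$, which is $m^{1-o(1)}$ in terms of the new number of edges.
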